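# MINIMAX EXPONENTS FOR DENSITY ESTIMATION WITH HETEROSKEDASTIC CLUSTERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Clustering is usually regarded as a loss of information. This paper shows that it can improve the rate at which a marginal density is estimated, and determines by how much. A sample of $n$ points in $\mathbb R^d$ is drawn in independent clusters of fixed size $m$. Each cluster has its own unknown location, scale matrix and shape. The shapes lie in an exponentially weighted Sobolev ball of smoothness $\beta>1/2$, and the inverse determinant of the scale matrix has bounded mean. Up to logarithmic factors, the minimax integrated mean squared error is $n^{-e}$, where

$$e=\min\left\{\frac{2\beta}{2\beta+d},\ \frac{d+1}{2d+2-\min(m,d+1)}\right\}.$$

When $\beta>(d+1)/2$, clusters of size two already beat an i.i.d. sample by a power of $n$ in worst-case risk. The gain disappears if the cluster labels are discarded. For normal clusters, the risk is of exact order $1/n$ if and only if $m\ge d+3$, and the sharp constant is found.

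*Key Words:* Cluster sampling; Design effect; Kernel density estimation; Minimax risk; Random effects.

*JEL Classification:* C14, C42.

## 1. INTRODUCTION

The effect of cluster sampling on a mean is well understood. Positive intra-cluster correlation inflates the variance, so the sample is worth fewer observations than it contains (Kish (1965)). Less is known when the object of interest is a whole density.

Bellhouse and Stafford (1999) and Breunig (2001) study the integrated mean squared error (IMSE) of a kernel estimate computed from the pooled data. Breunig proposes a higher-order kernel and a window width that reflects the intra-cluster correlation. Shimizu (2024) extends kernel theory to growing and unequal clusters. For bounded clusters, the usual finding is that the leading variance term is the i.i.d. one. In regression, Lin and Carroll (2000) and Wang (2003) ask whether using the dependence can improve the constant.

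These results concern particular estimators. Here we ask how accurately *any* procedure can estimate the density, and how the answer depends on the cluster size. We start from Breunig's error components model and let every cluster have its own location, scale matrix and shape. The shapes have smoothness $\beta>1/2$ and exponential tails. The only other restriction amounts to a bound on $\int f(x,x)\,dx$, where $f(\cdot,\cdot)$ is the joint density of two members of a cluster. This integral already appears in Breunig's expansion of the IMSE. The law of the locations and scales need not be smooth.

For fixed dimension $d$ and cluster size $m$, put

$$\alpha=\frac{2\beta}{2\beta+d},\qquad \gamma_m=\frac{d+1}{2d+2-\min(m,d+1)}. \tag{1}$$

We prove that the minimax IMSE is $n^{-\min(\alpha,\gamma_m)}$, up to logarithmic factors. The case $m=1$ is i.i.d. sampling. Each additional member of a cluster raises the exponent until it reaches $\alpha$, the exponent for a single smooth shape. Estimators that discard the labels are held to the i.i.d. exponent.

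For univariate normal clusters, the worst-case IMSE is at least of order $n^{-1/2}$ for every non-random kernel and window. It is at least of order $n^{-2/3}$ for every estimator based on i.i.d. or pooled data. It is of order $n^{-1}$ for a simple estimator based on labelled clusters of four.

The gain arises because the members of a cluster reveal the scale and directions in which it can safely be smoothed. We therefore smooth each observation along the differences to the other members. When $m\le d$, these differences span a proper subspace, and the remaining directions are handled by constrained least squares.

Several ingredients come from earlier work. Observation-specific windows are classical (Abramson (1982)), as is the gap between linear and non-linear density estimators (Donoho et al. (1996)). Mixtures of half-space indicators were studied by Barron (1993), and $\gamma_1$ corresponds to their metric entropy (Siegel and Xu (2021)). Lemma 1 is a whole-space version of an embedding of Mao, Siegel and Xu (2024), proved by their Radon transform method. The grid in our lower bound is borrowed from ridgelet analysis (Candès (1999)). The unbiased estimator of a single normal density in Section 3 is due to Kolmogorov (1950) and Ghurye and Olkin (1969).

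In related problems, McIntyre and Stefanski (2011) use heteroskedastic replicates to estimate the density of the latent means, and Schick and Wefelmeyer (2004) obtain root-$n$ density estimates for moving averages. Variation in scale matters for our results. For normal mixtures with a common known covariance, i.i.d. data already give the rate $(\log n)^{d/2}/n$ (Kim and Guntuboyina (2020)).

## 2. MINIMAX RISK FOR CLUSTERED DATA

Suppose that $k$ clusters of size $m$ are observed, so that $n=km$, and that

$$x_{ci}=u_c+A_c\varepsilon_{ci},\qquad c=1,\dots,k,\quad i=1,\dots,m. \tag{2}$$

The unobserved triples $\omega_c=(u_c,A_c,q_c)$ are i.i.d. with unknown law $\Pi$. Here $u_c\in\mathbb R^d$, $A_c$ is an invertible matrix and $q_c$ is a probability density. The three may depend on one another in any way. Given the triples, the $\varepsilon_{ci}$ are independent with densities $q_c$.

For a function $g$, which may depend on $\omega$, write

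$$g^\sharp(x)=|\det A|^{-1}g\big(A^{-1}(x-u)\big).$$

The density within a cluster is $q^\sharp$, and the marginal density to be estimated is $f=Eq^\sharp$.

Let $\|\cdot\|$ denote the $L^2$ norm, $H^\beta$ the $L^2$ Sobolev space and $\phi$ the standard normal density. Put $\langle z\rangle=(1+|z|^2)^{1/2}$. Fix $\beta>1/2$, $B>0$ and $L>\|e^{\langle z\rangle}\phi\|_{H^\beta}$, and assume

$$\|e^{\langle z\rangle}q\|_{H^\beta}\le L\quad\text{almost surely}, \tag{A1}$$

$$E|\det A|^{-1}\le B. \tag{A2}$$

We have $\int f(x,x)dx=E(\|q\|^2/|\det A|)$, and (A1) keeps $\|q\|$ between two positive constants. Thus (A2) is the bound on the diagonal mentioned above.

Normal clusters are treated as the case $\beta=\infty$, $\alpha=1$, in which (A1) is replaced by

$$q=\phi\quad\text{almost surely}. \tag{A1$'$}$$

Let $\mathcal P_\beta$ be the resulting class of laws $\Pi$. Note that $\mathcal P_\infty\subset\mathcal P_\beta$. The minimax IMSE is

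$$R_\beta(k,m)=\inf_{\hat f}\ \sup_{\Pi\in\mathcal P_\beta}E\|\hat f-f\|^2 .$$

Constants, including those implied by $\lesssim$ and $\asymp$, depend only on $d,m,\beta,L,B$. We take $k$ large and put $\ell=\log k$. The Fourier transform is $\tilde g(\xi)=\int e^{i\xi\cdot x}g(x)dx$, and

$$|g|_s^2=\int\langle\xi\rangle^{2s}\big(|\tilde g|^2+|\nabla\tilde g|^2\big)d\xi,\qquad s_0=\frac{d+1}2 .$$

Conditionally on $\omega$, and uniformly over unit vectors $\theta$, (A1) gives

$$Ee^{|\varepsilon|/2}\lesssim1,\qquad |q|_\beta\lesssim1,\qquad \theta\cdot\varepsilon\ \text{has a density}\lesssim1. \tag{3}$$

The first bound follows from the Cauchy–Schwarz inequality. The second holds because the Schwartz functions $e^{-\langle z\rangle}$ and $z_ie^{-\langle z\rangle}$ are multipliers of $H^\beta$. For the third, the trace theorem bounds the $L^2$ norm of $e^{\langle z\rangle}q$ on every hyperplane, since $\beta>1/2$. Cauchy–Schwarz then bounds the integral of $q$ over that hyperplane. Under (A1′), (3) holds with every finite $\beta$.

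By (A2) and Minkowski's inequality, we also have

$$\|Eg^\sharp\|\le B^{1/2}\sup_\omega\|g\|. \tag{4}$$

We first need a class of candidate functions that is unaffected by affine changes of variable. Let $\mathcal G(v)$ consist of the functions $g\in L^2$ such that

$$g(x)=\int 1_H(x)\,\nu(dH)\quad\text{for all }x,$$

where $\nu$ is a signed measure on closed half-spaces with total variation at most $v$.

### Lemma 1

*If $|g|_{s_0}\le t$ for every $\omega$, then $Eg^\sharp\in\mathcal G(Ct)$.*

### Proof

For a Schwartz function $g$, Fourier inversion in polar coordinates gives

$$g(x)=\int_{S^{d-1}}G_\theta(\theta\cdot x)d\theta=\int_{S^{d-1}}\int 1\{\theta\cdot x\ge b\}\,G_\theta'(b)\,db\,d\theta,$$

where $\tilde G_\theta(y)=\frac12(2\pi)^{1-d}|y|^{d-1}\tilde g(y\theta)$. Cauchy–Schwarz with weight $1+b^2$ and Plancherel's identity give $\int|G'_\theta|\lesssim\|y\tilde G_\theta(y)\|_{H^1}$. Hence

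$$\Big(\iint|G_\theta'|\Big)^2\lesssim\int\Big\{|\xi|^{d+1}\big(|\tilde g|^2+|\nabla\tilde g|^2\big)+|\xi|^{d-1}|\tilde g|^2\Big\}d\xi\lesssim|g|_{s_0}^2 .$$

The map $g\mapsto G'$ is linear, and convergence in $|\cdot|_{s_0}$ implies uniform convergence. By density, the representation extends to the continuous version of every $g$ with $|g|_{s_0}<\infty$.

Affine maps carry half-spaces to half-spaces, so $g^\sharp$ has a representing measure of total variation $\lesssim t/|\det A|$. Average these measures and use (A2). ∎

Next we define the smoothing operation. Let $K$ be the kernel on $\mathbb R$ whose Fourier transform $\kappa$ is a fixed smooth even function with $1_{[-1,1]}\le\kappa\le1_{[-2,2]}$. Take $0\le r\le\min(m-1,d)$, and write $x_0,\dots,x_r$ for the first $r+1$ members of a cluster. For bounded $g$, define

$$T_hg=\int_{\mathbb R^r}g\Big(x_0+\sum_{j=1}^r\tau_j(x_j-x_0)\Big)\prod_{j=1}^r\frac1hK\Big(\frac{\tau_j}h\Big)d\tau. \tag{5}$$

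When $r=0$ this means $g(x_0)$. The statistic can be computed without knowing $u$ or $A$, yet it commutes with the affine map in (2). Thus $E(T_hg\mid\omega)=\int q_h^\sharp g$, where

$$\tilde q_h(\xi)=E\Big[e^{i\xi\cdot\varepsilon_0}\prod_{j=1}^r\kappa\big(h\,\xi\cdot(\varepsilon_j-\varepsilon_0)\big)\ \Big|\ \omega\Big]. \tag{6}$$

### Lemma 2

*Let $1/k\le h\le1$. Under (A1),*

$$|q_h|_\beta\lesssim1,\qquad |q_h-q|_s\lesssim(h\ell)^{\beta-s}\quad\text{for }0\le s\le\beta.$$

*Under (A1′), the choice $h=\ell^{-2}$ gives $\|q_h-q\|\lesssim1/k$.*

### Proof

Put $a_0=1-\sum_j\tau_j$ and $a_j=\tau_j$ for $j\ge1$. The density $q_{(\tau)}$ of $\sum_{j=0}^ra_j\varepsilon_j$ has Fourier transform $\prod_j\tilde q(a_j\xi)$. The coefficients sum to one, so one of them, $a_*$, satisfies $|a_*|\ge1/(r+1)$. Since $\tilde q$ and $\nabla\tilde q$ are bounded,

$$\big(|\tilde q_{(\tau)}|+|\nabla\tilde q_{(\tau)}|\big)(\xi)\lesssim(1+|\tau|)\big(|\tilde q|+|\nabla\tilde q|\big)(a_*\xi).$$

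Therefore $|q_{(\tau)}|_\beta\lesssim1+|\tau|$. Integration against the kernel in (5) proves the first bound.

Now let $\rho=1/(Dh\ell)$, with $D$ a large constant. By the first bound, the region $|\xi|>\rho$ contributes $\lesssim(h\ell)^{2(\beta-s)}$ to $|q_h-q|_s^2$.

For $|\xi|\le\rho$, the product in (6) equals one and has zero gradient unless some $|\varepsilon_j-\varepsilon_0|>D\ell$. By (3), this event has probability $\lesssim k^{-D/4}$. Cauchy–Schwarz then gives

$$|\tilde q_h-\tilde q|^2+|\nabla(\tilde q_h-\tilde q)|^2\lesssim k^{-D/4}.$$

As $\rho\le k$, this region contributes less than any prescribed negative power of $k$ once $D$ is large enough. Since $h\ell\ge1/k$, the second bound follows.

If $q=\phi$, both $|\tilde q_h|$ and $|\tilde q|$ are $\lesssim\exp\{-|\xi|^2/(2(r+1)^2)\}$. For $h=\ell^{-2}$ we have $\rho=\ell/D$, and the same split proves the last claim. ∎

Now let $U$ be either $T_h$ or $T_h-T_{2h}$, with all window widths in $[1/k,1]$. In both cases $U$ has the form (5), with a kernel $W(\tau)$ satisfying

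$$\int|W|\lesssim1,\qquad |\tilde W(y)|\le1\{\max_j|y_j|\le2/h\}. \tag{7}$$

Write $U_c$ for the statistic computed from cluster $c$, and define $f_U\in L^2$ by $EUg=\int f_Ug$. Put

$$\Delta(g)=\frac1k\sum_cU_cg-EUg,\qquad \eta=\frac1{kh^r}.$$

The next lemma is the main step. It shows that the variance at resolution $N$ grows as though the dimension were $d-r$.

### Lemma 3

*For every $N>0$ there are non-negative random variables $Y_1,Y_2$ such that $|\Delta(g)|\le Y_1\|g\|+Y_2v$ for all $v$ and all $g\in\mathcal G(v)$, and*

$$EY_1^2\lesssim\eta N^{d-r}\log(2+N),\qquad EY_2\lesssim(\ell\eta N^{-r-1})^{1/2}+\ell/k.$$

### Proof

Let $\Lambda$ be the function on $\mathbb R^d$ with $\tilde\Lambda(\xi)=\kappa(|\xi|)$, and put

$$Sg(x)=\int g(x+Az/N)\Lambda(z)dz.$$

This operator smooths in the cluster's own unobserved coordinates and is used only in the proof. We split $U=US+(U-US)$.

Consider the first term. We have $USg=\int Zg$ for a random function $Z$ with

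$$|\tilde Z(\xi)|=\kappa(|A'\xi|/N)\,\big|\tilde W\big(\xi\cdot(x_1-x_0),\dots,\xi\cdot(x_r-x_0)\big)\big|.$$

Substitute $\zeta=A'\xi$. Given $\omega$ and $\varepsilon_0$, the $r$ events $|\zeta\cdot(\varepsilon_j-\varepsilon_0)|\le2/h$ are independent. By (3), each has probability $\lesssim1/(h|\zeta|)$. So (7) and (A2) give

$$E\|Z\|^2\lesssim\int_{|\zeta|\le2N}\min\{1,(h|\zeta|)^{-r}\}d\zeta\lesssim h^{-r}N^{d-r}\log(2+N).$$

Take $Y_1=\|k^{-1}\sum_cZ_c-EZ\|$.

For the second term, write $(U-US)g=\int g\,d\mu$. The random signed measure $\mu$ has total variation at most a constant $C_0$. By Fubini's theorem, $\int g\,d\mu=\int\mu(H)\nu(dH)$, so we may take

$$Y_2=\sup_H\Big|\frac1k\sum_c\mu_c(H)-E\mu(H)\Big|.$$

Condition on $\omega$ and write $H=\{u+Az:\theta\cdot z\ge b\}$ with $|\theta|=1$. Every one-dimensional marginal of $\Lambda$ is $K$. Hence

$$(1_H-S1_H)(u+Az)=\psi\big(N(\theta\cdot z-b)\big),\qquad \psi(t)=1\{t\ge0\}-\int_{-\infty}^tK,$$

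and $|\tilde\psi(t)|=(1-\kappa(t))/|t|\le|t|^{-1}1\{|t|\ge1\}$.

Put $y=\theta\cdot\varepsilon_0$ and $w_j=\theta\cdot(\varepsilon_j-\varepsilon_0)$. Then

$$\mu(H)=\int\psi\big(N(y-b+\tau\cdot w)\big)W(\tau)d\tau.$$

By (3), $(y,w)$ has a bounded density. Plancherel's identity in $y$, followed by (7), gives

$$E\mu(H)^2\lesssim\int_{|t|\ge N}\frac1{t^2}\int_{\mathbb R^r}|\tilde W(tw)|^2dw\,dt\lesssim h^{-r}N^{-r-1}. \tag{8}$$

To pass to the supremum we use Corollary 5.1 of Chernozhukov, Chetverikov and Kato (2014). Suppose a pointwise measurable class is bounded by $C_0$ and has second moments at most $\sigma^2\le C_0^2$. Suppose also that its $t$-covering numbers in $L^2(Q)$ are at most $(aC_0/t)^p$ for $0<t\le C_0$ and all finitely supported $Q$, where $a\ge e$ and $p\ge1$. Then the expected supremum of its centered sample means is at most a constant times

$$\sigma\sqrt{p\log(aC_0/\sigma)/k}+pC_0\log(aC_0/\sigma)/k.$$

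In our case,

$$E_Q\big(\mu(H)-\mu(H')\big)^2\le C_0\,(E_Q|\mu|)(H\triangle H').$$

The measure $E_Q|\mu|$ has mass at most $C_0$, and half-spaces form a VC class, so the covering condition holds. The class is pointwise measurable because each $1_H$ is a pointwise limit of indicators of half-spaces with rational coefficients. Take $\sigma^2=\min\{C_0^2,\ Ch^{-r}N^{-r-1}+1/k\}$, as (8) permits. ∎

We can now define an estimator of $f_U$. Enumerate a countable $L^2$-dense subset of $\mathcal G(v)$. Let $\hat g(U,v)$ be its first element at which

$$\|g\|^2-\frac2k\sum_cU_cg \tag{9}$$

is within $1/k$ of the infimum over that subset.

### Lemma 4

*Let $0<v\le k$ and $\gamma=(d+1)/(2d+1-r)$. Then*

$$E\|\hat g(U,v)-f_U\|^2\lesssim\inf_{g\in\mathcal G(v)}\|g-f_U\|^2+\ell\Big\{\eta^\gamma v^{2-2\gamma}+\frac{1+v}k\Big\}.$$

### Proof

The criterion (9) equals $\|g-f_U\|^2-\|f_U\|^2-2\Delta(g)$. For any $g$ in the dense subset, $\hat g-g\in\mathcal G(2v)$. Lemma 3 therefore gives

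$$\|\hat g-f_U\|^2\le\|g-f_U\|^2+2Y_1\|\hat g-g\|+4vY_2+1/k.$$

It follows that $\|\hat g-f_U\|^2\lesssim\|g-f_U\|^2+Y_1^2+vY_2+1/k$.

Choose $N=(v^2/\eta)^{1/(2d+1-r)}$, which is at most $k^3$. Both $\eta N^{d-r}$ and $v(\eta N^{-r-1})^{1/2}$ then equal $\eta^\gamma v^{2-2\gamma}$. Taking expectations finishes the proof. ∎

The lower bound uses normal clusters that are thin in one direction. Fix a large constant $\lambda\ge2\pi$ and let $\delta$ be small. Let $\Theta$ be a maximal $\lambda\delta$-separated subset of the cap $\{\theta\in S^{d-1}:\theta_1\ge0.9\}$. When $d=1$, $\Theta=\{1\}$. Put

$$\mathcal A=\Theta\times(\lambda\delta\mathbb Z\cap[-1,1]),\qquad\text{so that } |\mathcal A|\asymp\delta^{-d}.$$

For $a=(\theta,b)\in\mathcal A$, let $p_a$ be the $N(b\theta,\ I-(1-\delta^2)\theta\theta')$ density. Its scale matrix has determinant $\delta$, and a one-dimensional normal integral gives

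$$\int p_a^2/\phi\lesssim1/\delta. \tag{10}$$

These densities overlap, but they cannot cancel one another.

### Lemma 5

*For a suitable $\lambda$, all small $\delta$ and all real numbers $t_a$,*

$$\Big\|\sum_at_a(p_a-\phi)\Big\|^2\gtrsim\delta^{-1}\sum_at_a^2 .$$

### Proof

Put $g_\theta=\sum_bt_{\theta,b}\,p_{\theta,b}$ and $|t_\theta|^2=\sum_bt_{\theta,b}^2$. Let $\rho_\theta(\xi)$ be the distance from $\xi$ to the line $\mathbb R\theta$. Then

$$\tilde g_\theta(\xi)=P_\theta(\theta\cdot\xi)\,e^{-\delta^2(\theta\cdot\xi)^2/2-\rho_\theta(\xi)^2/2},\qquad P_\theta(y)=\sum_bt_{\theta,b}e^{iby}.$$

The function $P_\theta$ has period $2\pi/(\lambda\delta)\le1/\delta$ and mean square $|t_\theta|^2$. The integral of $|P_\theta|^2$ over any interval of length $1/\delta$ thus lies between $|t_\theta|^2/(2\delta)$ and $2|t_\theta|^2/\delta$. With $\Omega=\{|\xi|\ge1/\delta\}$, we obtain

$$\int_\Omega|\tilde g_\theta|^2\ge\frac{|t_\theta|^2}{C_1\delta},\qquad \int|\tilde g_\theta|^2e^{\rho_\theta^2/2}\le\frac{C_1|t_\theta|^2}\delta,$$

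where $C_1$ does not depend on $\lambda$.

Let $\theta,\vartheta\in\Theta$. The angle between $\xi$ and one of the two lines is at least half the angle between the lines. On $\Omega$, therefore, $\max(\rho_\theta,\rho_\vartheta)\ge|\theta-\vartheta|/(2\delta)$. By Cauchy–Schwarz,

$$\int_\Omega|\tilde g_\theta\tilde g_\vartheta|\le C_1\delta^{-1}e^{-|\theta-\vartheta|^2/(16\delta^2)}|t_\theta||t_\vartheta|.$$

For fixed $\theta$, the exponential factors sum over $\vartheta\ne\theta$ to at most $C\sum_{j\ge1}j^de^{-\lambda^2j^2/16}$. This is below $1/(2C_1^2)$ for large $\lambda$. Consequently,

$$\int_\Omega\Big|\sum_\theta\tilde g_\theta\Big|^2\ge\frac1{2C_1\delta}\sum_at_a^2 .$$

The term in $\phi$ is negligible on $\Omega$, because $(\sum_at_a)^2\int_\Omega|\tilde\phi|^2\lesssim\delta^{-d}e^{-1/(2\delta^2)}\sum_at_a^2$. ∎

We use Assouad's lemma in the following form (see Tsybakov (2009), Chapter 2). Let hypotheses be indexed by $\sigma\in\{0,1\}^M$. Suppose that $\|f_\sigma-f_{\sigma'}\|^2$ is at least $D$ times the Hamming distance, and that the data laws at adjacent vertices are within $1/2$ in total variation. Then every estimator has maximum IMSE at least $MD/16$.

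### Theorem 1

*Fix $d\ge1$, $m\ge1$ and $1/2<\beta\le\infty$. For all large $k$,*

$$k^{-\min(\alpha,\gamma_m)}\ \lesssim\ R_\beta(k,m)\ \lesssim\ (\log k)^C\,k^{-\min(\alpha,\gamma_m)}.$$

### Proof

*Upper bound for $s_0\le\beta<\infty$.* Take $r=\min(m-1,d)$, so that $\gamma=\gamma_m$ in Lemma 4. Put $h_j=2^{-j}$ and $h_*=k^{-1/(2\beta+d)}$, and let $J$ be the largest index with $h_J\ge h_*$. Set $U^{(0)}=T_1$ and $U^{(j)}=T_{h_j}-T_{2h_j}$ for $1\le j\le J$.

The corresponding targets $f_j$ sum to $Eq_{h_J}^\sharp$. By Lemma 2 and (4), this sum is within $C(h_*\ell)^\beta$ of $f$. By Lemmas 1 and 2, $f_j\in\mathcal G(v_j)$ with $v_j=C(h_j\ell)^{\beta-s_0}$. Define

$$\hat f=\sum_{j=0}^J\hat g(U^{(j)},v_j).$$

Lemma 4 bounds the IMSE of the $j$th term by $C\ell^C(k^{-\gamma}h_j^p+1/k)$, where

$$p=(2\beta-d-1)(1-\gamma)-r\gamma.$$

The function $k^{-\gamma}h^p$ is monotone in $h$ and equals $k^{-\gamma}$ at $h=1$. Since $(d-r)\gamma=(d+1)(1-\gamma)$, its value at the other endpoint is

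$$k^{-\gamma}h_*^p=h_*^{2\beta+(d-r)\gamma-(d+1)(1-\gamma)}=h_*^{2\beta}=k^{-\alpha}. \tag{11}$$

There are $O(\ell)$ terms, so the triangle inequality gives the result.

*Upper bound for $\beta<s_0$.* Here $\alpha<\gamma_1\le\gamma_m$. Take $r=0$ and $U=T_1$, so that $f_U=f$. Let $q_*$ have Fourier transform $\tilde q(\xi)\kappa(h_*|\xi|)$. By (3),

$$\|q_*-q\|\lesssim h_*^\beta,\qquad |q_*|_{s_0}\lesssim h_*^{\beta-s_0}.$$

By (4) and Lemma 1, $f$ is within $Ch_*^\beta$ of $\mathcal G(v)$ for $v=Ch_*^{\beta-s_0}$. Also $v/k\lesssim h_*^{2\beta}$. Lemma 4 and (11), with $r=0$, give an IMSE $\lesssim\ell k^{-\alpha}$.

*Upper bound for $\beta=\infty$.* Take $r=\min(m-1,d)$ and $U=T_h$ with $h=\ell^{-2}$. Lemmas 1 and 2 give $f_U\in\mathcal G(C)$ and $\|f_U-f\|\lesssim1/k$. Lemma 4 gives an IMSE $\lesssim\ell^Ck^{-\gamma_m}$.

For the lower bounds, note that multiplying all observations by $t>0$ multiplies both $B$ and the IMSE by $t^{-d}$. It is therefore enough to treat one convenient value of $B$. Below, $\epsilon$ is a small positive constant.

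*Lower bound $k^{-\gamma_m}$ for $m\le d+1$.* Put $w=\epsilon\delta^{d+1}$. For $\sigma\in\{0,1\}^{\mathcal A}$, let a cluster have density $p_a$ with probability $w\sigma_a$, and density $\phi$ with the remaining probability. That remaining probability exceeds $1/2$, and

$$E|\det A|^{-1}\le1+|\mathcal A|w/\delta\le2.$$

The marginal density is $f_\sigma=\phi+w\sum_a\sigma_a(p_a-\phi)$.

At adjacent vertices, the joint densities of one cluster differ by $w(p_a^{\otimes m}-\phi^{\otimes m})$, and both exceed $\phi^{\otimes m}/2$. By (10), their $\chi^2$ divergence is $\lesssim w^2\delta^{-m}$. With $\delta=k^{-1/(2d+2-m)}$, the Kullback–Leibler divergence between the full samples is $\lesssim\epsilon^2$. Pinsker's inequality, Lemma 5 and Assouad's lemma now give

$$R_\infty(k,m)\gtrsim|\mathcal A|\,w^2/\delta\asymp\delta^{d+1}=k^{-\gamma_m}. \tag{12}$$

*Lower bound $1/k$ for every $m$.* Mix two fixed, distinct normal cluster types. Give the first type weight $1/2$ under one hypothesis and $1/2+\epsilon k^{-1/2}$ under the other. Even if the types are observed, the data laws are within $1/2$ in total variation. The squared distance between the marginal densities is $\asymp1/k$.

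*Lower bound $n^{-\alpha}$ for finite $\beta$.* Let every cluster have $u=0$, $A=I$ and shape

$$q_\sigma(z)=\phi(z)+\epsilon b^\beta\sum_l\sigma_l\,\chi\big((z-z_l)/b\big),\qquad b=n^{-1/(2\beta+d)}.$$

Here $\chi\ne0$ is smooth and compactly supported with integral zero, and the $\asymp b^{-d}$ summands have disjoint supports in the unit cube. The perturbation has $H^s$ norm $\lesssim\epsilon b^{\beta-s}$ for integers $s$. By interpolation, its $H^\beta$ norm is $\lesssim\epsilon$, so (A1) holds.

The $n$ observations are i.i.d., and adjacent shapes have $\chi^2$ divergence $\lesssim\epsilon^2/n$. Assouad's lemma gives an IMSE $\gtrsim b^{2\beta}=n^{-\alpha}$.

Since $\mathcal P_\infty\subset\mathcal P_\beta$, the three lower bounds complete the proof. ∎

An i.i.d. sample from $f$ is the case $m=1$, and $\alpha>\gamma_1$ exactly when $\beta>s_0$. This gives the following comparison of designs with the same number of observations.

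### Corollary 1

*Fix $m\ge2$. The minimax design effect $R_\beta(n/m,m)/R_\beta(n,1)$ tends to zero at a polynomial rate if and only if $\beta>(d+1)/2$.*

The next result shows that the labels are needed for this gain.

### Theorem 2

*(a) In the setting of Theorem 1, restrict $\hat f$ to depend only on the unordered pooled sample. The minimax IMSE then satisfies the bounds of Theorem 1 with $\gamma_1$ in place of $\gamma_m$.*

*(b) If $d=1$, every estimator $n^{-1}\sum_{c,i}K_n(x-x_{ci})$ with non-random $K_n\in L^2$ has maximum IMSE $\gtrsim n^{-1/2}$ over $\mathcal P_\infty$.*

### Proof

(a) For the upper bound, take $r=0$ and replace $g(x_{c1})$ in (9) by $m^{-1}\sum_ig(x_{ci})$. Lemma 3 remains valid after averaging $Y_1$ and $Y_2$ over $i$. The resulting estimator uses only the pooled sample.

The lower bound $n^{-\alpha}$ has already been proved. For the other lower bound, use the family in (12) with $\delta=n^{-1/(2d+1)}$. Consider adjacent vertices with $\sigma_a=0$ and $\sigma_a'=1$. Reveal all clusters whose density is neither $\phi$ nor $p_a$. These have the same law under both hypotheses, so we may condition on them.

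Put the remaining $n'$ observations in random order. Under $\sigma$, they are i.i.d. with density $\phi$. Under $\sigma'$, those in a uniformly chosen set $I$ of $s$ positions have density $p_a$ instead, where $s$ is random and $Es\le2wn'$.

Given $s$, let $I'$ be an independent copy of $I$. The second moment of the likelihood ratio is

$$E\Big(\int p_a^2/\phi\Big)^{|I\cap I'|}\le\Big(1+\frac{Cs}{\delta n'}\Big)^s\le\exp\Big(\frac{Cs^2}{\delta n'}\Big).$$

Here we used (10) and the fact that a hypergeometric variable is dominated in convex order by the corresponding binomial (Hoeffding (1963), Theorem 4).

Total variation never exceeds one, so given $s$ it is $\lesssim s/\sqrt{\delta n'}$. Its average is $\lesssim w\sqrt{n/\delta}=\epsilon$. Assouad's lemma gives an IMSE $\gtrsim\delta^{d+1}=n^{-\gamma_1}$.

(b) Put $\delta=n^{-1/2}$ and $I=[1/\delta,2/\delta]$. If all clusters are $N(0,1)$, the integrated variance is $\gtrsim n^{-1}\int_I|\tilde K_n|^2$. Suppose instead that a cluster is $N(0,\delta^2)$ with probability $\delta$ and $N(0,1)$ otherwise. Then $\tilde f\ge e^{-2}\delta$ on $I$, so the integrated squared bias is $\gtrsim n^{-1}\int_I|1-\tilde K_n|^2$. Both laws satisfy (A2) with $B=2$, and the two bounds sum to $\gtrsim n^{-1/2}$. ∎

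For univariate data there is a simple estimator that avoids the logarithmic factor and allows unbalanced clusters. Suppose the sizes $n_c\ge4$ are non-random, with $n=\sum_cn_c$. Let $D_{ci}$ be the range of $x_{c,i+1},x_{c,i+2},x_{c,i+3}$, with indices taken modulo $n_c$. Define

$$\hat f_h(x)=\frac1n\sum_{c=1}^k\sum_{i=1}^{n_c}\frac1{hD_{ci}}K\Big(\frac{x-x_{ci}}{hD_{ci}}\Big). \tag{13}$$

### Theorem 3

*Let $d=1$, $1/2<\beta<\infty$ and $h=n^{-1/(2\beta+1)}$, and suppose every $n_c\ge4$. Under (A1) and (A2),*

$$E\|\hat f_h-f\|^2\lesssim n^{-2\beta/(2\beta+1)}+\sum_c(n_c/n)^2,$$

*with a constant that does not depend on the cluster sizes. For balanced clusters, $R_\beta(k,m)\asymp n^{-2\beta/(2\beta+1)}+1/k$, uniformly in $m\ge4$.*

### Proof

Condition on $\omega$ and write $D_{ci}=|A|D$. The variable $D$ is independent of $x_{ci}$. By (3), $P(D\le t)\lesssim t^2$, so $ED^{-1}\lesssim1$. Also by (3), $ED^\beta\lesssim1$.

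Each summand in (13) has conditional mean $g^\sharp$, where $\tilde g(t)=\tilde q(t)E\kappa(hDt)$. Hence $\|g\|\le\|q\|$. Since $|1-\kappa(t)|\le|t|^\beta$, we also have $\|g-q\|\lesssim h^\beta$. By (4) and (A2), the squared bias of $\hat f_h$ is $\lesssim h^{2\beta}$, and the integrated variance of its conditional mean is $\lesssim\sum_c(n_c/n)^2$.

Each summand has conditional expected squared norm $\lesssim1/(h|A|)$ and is conditionally correlated with at most six others. The expected conditional variance is therefore $\lesssim1/(nh)$. This proves the upper bound.

The constants in the lower bounds $1/k$ and $n^{-\alpha}$ of Theorem 1 do not depend on $m$, which proves the last statement. ∎

## 3. EXACT RISK AND NUMERICAL VALUES FOR NORMAL CLUSTERS

Which cluster size is best? Table 1 lists the exponents for normal clusters. They reach one at $m=d+1$, so a finer calculation is needed to compare larger sizes.

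**Table 1.** Minimax Exponent $\gamma_m$ for Normal Clusters

| $d$ | $m=1$ (i.i.d.) | $m=2$ | $m=3$ | $m\ge4$ |
|---|---|---|---|---|
| 1 | 2/3 | 1 | 1 | 1 |
| 2 | 3/5 | 3/4 | 1 | 1 |
| 3 | 4/7 | 2/3 | 4/5 | 1 |

Assume (A1′) and $m\ge d+2$. Let $\bar x_c$ be the cluster mean, and put

$$S_c=\sum_i(x_{ci}-\bar x_c)(x_{ci}-\bar x_c)',\qquad H_c=\Big(\frac{m-1}mS_c\Big)^{1/2}.$$

Let $K_m^*$ be the probability density proportional to $(1-|z|^2)^{(m-d-3)/2}$ on $|z|<1$. Define

$$Z_c(x)=\frac{K_m^*\big(H_c^{-1}(x-\bar x_c)\big)}{\det H_c},\qquad \hat f^*=\frac1k\sum_cZ_c. \tag{14}$$

The kernel depends only on $m$ and $d$, and the window does not shrink as $k$ grows. The kernel is square integrable exactly when $m\ge d+3$. In that case put

$$V_{m,d}=\|K_m^*\|^2\Big(\frac m{2(m-1)}\Big)^{d/2}\frac{\Gamma((m-d-1)/2)}{\Gamma((m-1)/2)}. \tag{15}$$

### Theorem 4

*Assume (A1′) and (A2), with $m$ and $d$ fixed. If $m\ge d+3$, then $\hat f^*$ is unbiased, and*

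$$E\|\hat f^*-f\|^2=\frac{V_{m,d}\,E|\det A|^{-1}-\|f\|^2}k,\qquad \lim_{k\to\infty}kR_\infty(k,m)=BV_{m,d}.$$

*If $m\le d+2$, then $kR_\infty(k,m)\to\infty$.*

### Proof

Let $m\ge d+2$, drop the subscript $c$, and put $Y=(\bar x,S)$. The law of the $m-1$ orthonormal contrasts of a normal sample is invariant under rotations of $\mathbb R^{m-1}$. Given $Y$ and $\omega$, therefore, $H^{-1}(x_1-\bar x)$ is distributed as the first $d$ coordinates of a uniform point on the unit sphere of $\mathbb R^{m-1}$. This distribution has density $K_m^*$. So $Z$ is the conditional density of $x_1$, and $E(Z\mid\omega)=\phi^\sharp$.

The ratio $\det S/(\det A)^2$ is a product of independent $\chi^2_{m-1},\dots,\chi^2_{m-d}$ variables. Using

$$E(\chi^2_\nu)^{-1/2}=\frac{\Gamma((\nu-1)/2)}{\sqrt2\,\Gamma(\nu/2)},$$

we obtain $E\|Z\|^2=V_{m,d}E|\det A|^{-1}$ when $m\ge d+3$. This proves the IMSE formula and shows that $kR_\infty(k,m)\le BV_{m,d}$.

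For the lower bound, again let $m\ge d+2$. Under a law $\Pi_0$, let $u$ be uniform on a large cube. Independently, let $\Sigma=AA'$ be uniform on a small ball of positive definite matrices. These can be chosen so that $B_0=E_0|\det A|^{-1}$ is less than $B$ but arbitrarily close to it, and so that the marginal density $f_0$ has arbitrarily small norm.

Consider the functions $E_0(b\mid Y)$, where $b(u,\Sigma)$ is bounded with mean zero. We claim that they are dense among the square integrable, mean-zero functions of $Y$. If such a function $\zeta(Y)$ is orthogonal to all of them, then $E(\zeta\mid u,\Sigma)=0$ almost everywhere on an open set. The normal family is a full exponential family with sufficient statistic $Y$, so uniqueness of Laplace transforms gives $\zeta=0$.

By Gram–Schmidt, that space has an orthonormal basis $s_i=E_0(b_i\mid Y)$, with each $b_i$ bounded and of mean zero. For fixed $J$, define

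$$d\Pi_t=\Big(1+\sum_{i\le J}t_ib_i\Big)d\Pi_0.$$

These laws belong to $\mathcal P_\infty$ for small $t$. The likelihood ratio of one cluster is $1+\sum_it_is_i(Y)$. The submodel therefore has bounded scores, and its information matrix at zero is the identity.

Let $e_1,e_2,\dots$ be the Hermite basis of $L^2(\mathbb R^d)$. The coefficient $\int f_te_l$ is affine in $t$, with derivatives

$$M_{li}=E_0\Big(b_i\int\phi^\sharp e_l\Big)=E_0\Big(s_i\int Ze_l\Big).$$

In such a model, the local asymptotic minimax theorem bounds the normalized quadratic risk below by the sum of the squared derivatives (van der Vaart (1998), Theorem 8.11). With Bessel's inequality, it gives

$$\liminf_{k\to\infty}kR_\infty(k,m)\ge\sum_{l,i\le J}M_{li}^2.$$

As $J\to\infty$, the right side increases to

$$\sum_l\operatorname{Var}_0\Big(\int Ze_l\Big)=E_0\|Z\|^2-\|f_0\|^2.$$

The identity also holds, with value infinity, when $Z\notin L^2$, since an integrable function is determined by its Hermite coefficients.

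For $m\ge d+3$, the bound is $B_0V_{m,d}-\|f_0\|^2$, which can be made arbitrarily close to $BV_{m,d}$. For $m=d+2$ it is infinite. The same conclusion holds for smaller $m$, because discarding observations cannot reduce the minimax risk. ∎

For a given total sample size, the relevant constant is $mV_{m,d}$. Table 2 evaluates it from (15) in the univariate case.

**Table 2.** Limit of $nR_\infty(n/m,m)/B$ for $d=1$

| $m$ | Kernel $K_m^*$ | Limit |
|---|---|---|
| 1, 2, 3 | none in $L^2$ | $\infty$ |
| 4 | uniform | 1.843 |
| 5 | semicircle | 1.893 |
| 6 | Epanechnikov | 2.098 |

### Corollary 2

*Consider univariate normal clusters satisfying (A2). Among fixed cluster sizes, $m=4$ uniquely minimizes the asymptotic minimax IMSE for a given total sample size. The minimum is attained by averaging the uniform densities on the intervals $\bar x_c\pm\frac32s_c$, where $s_c^2=S_c/3$.*

### Proof

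Table 2 covers $m\le6$. By Jensen's inequality, $V_{m,1}\ge\|\phi\|^2=1/(2\sqrt\pi)$, so $mV_{m,1}>1.97$ for $m\ge7$. The estimator is (14) with $m=4$. ∎

## 4. CONCLUSION

When clusters differ in scale, the marginal density can be much rougher than any of the standardized shapes from which it is built. Observations from the same cluster show how much smoothing each of them can bear, and an i.i.d. sample lacks this information. Under (A1) and (A2), its value is measured by the exponent $\min(\alpha,\gamma_m)$. For $\beta>(d+1)/2$, every fixed cluster size above one is better than i.i.d. sampling by a power of $n$, provided that the labels are used.

These comparisons concern worst-case risk and do not say that clustering helps for every population. The powers of $\log k$ in Theorem 1 remain undetermined outside the cases of Theorems 3 and 4. The estimator in Theorem 1 also uses $\beta$, $L$ and $B$, and no efficient algorithm for it is claimed. The estimators (13) and (14), by contrast, are as easy to compute as an ordinary kernel estimate.
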